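# A Sharp Threshold for the Safeguarded Polak-Ribière-Polyak Direction on Convex Quadratics

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu and Wang safeguard the Polak-Ribière-Polyak direction by placing a term $2\gamma\|d_{k-1}\|\|y_{k-1}\|$ in its denominator. This paper studies how the speed of that direction depends on $\gamma$, under exact line search on strictly convex quadratics of condition number at most $\kappa$. Speed is measured by the asymptotic worst-case number $\tau$ of iterations per constant-factor reduction of the error. For $\gamma\le\gamma_*=\sqrt\kappa/(\kappa+1)$ the method is the conjugate gradient method, and $\tau\sim\sqrt\kappa/4$. We prove that $\tau$ jumps at $\gamma_*$, with right-hand limit exactly $(\kappa^2+6\kappa+1)/(8\kappa)$. A stronger safeguard is then polynomially faster: $\tau=O(\kappa^{7/9})$ for $\gamma=\kappa^{-1/3}/2$. Above the threshold, $\tau=o(\kappa)$ as $\kappa\to\infty$ if and only if $\gamma\to0$ and $\gamma\sqrt\kappa\to\infty$. Finally, restarting whenever the safeguard is active gives the exact order $\sqrt\kappa+\gamma\kappa$ for all $\gamma\le1/4$.

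## Keywords

Conjugate Gradient Method, Safeguard, Exact Line Search, Worst-Case Rate, Restart

## 1. Introduction

This paper concerns the search direction given by $d_0=-g_0$ and

$$d_k=-g_k+\frac{(g_k^Ty_{k-1})d_{k-1}-(g_k^Td_{k-1})y_{k-1}}{\max\{2\gamma\|d_{k-1}\|\|y_{k-1}\|,\ d_{k-1}^Ty_{k-1},\ \|g_{k-1}\|^2\}},\qquad k\ge1, \tag{1}$$

where $g_k$ is the gradient at $x_k$, $y_{k-1}=g_k-g_{k-1}$ and $\gamma>0$. Hu and Wang [1] use it in a projection method for monotone equations. It modifies the Polak-Ribière-Polyak (PRP) direction [2] [3] in the three-term form of [4], and related formulas appear in [5] [6]. We call the first entry of the maximum the *safeguard*. It keeps $\|d_k\|/\|g_k\|$ bounded.

The analysis in [1] allows any $\gamma>0$, and it is remarked there that (1) becomes the PRP direction under exact line search. Exact line search does remove the third term, but the safeguard remains. We therefore ask what the safeguard costs on convex quadratics, where PRP with exact line search is the conjugate gradient (CG) method [7] and has complexity of order $\sqrt\kappa$. One might expect the cost to rise gradually with $\gamma$, up to the order $\kappa$ of steepest descent. In fact it is neither continuous nor monotone.

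The closest earlier work concerns other disturbances of CG. Crowder and Wolfe [8] and Powell [9] showed that a wrong first direction can replace finite termination by linear convergence. Golub and Ye [10] analyzed variable preconditioning by comparison with steepest descent. Knyazev and Lashuk [11] proved that preconditioners chosen adversarially at every step can force the steepest descent rate. For smooth strongly convex functions, the bound of [12] for directions within a fixed angle of $-g_k$ gives complexity $O(\kappa/\gamma^2)$ for (1) when $\gamma\le1$. Das Gupta *et al.* [13] obtained worst-case bounds and examples for unmodified PRP on that class. Restart tests are studied in [14] [15], and CG with a fixed restart length in [16] [17]. In our setting the first direction is the standard one, the Hessian is fixed, and every disturbance is produced by the formula itself. We know of no earlier $o(\kappa)$ bound for (1) that allows the safeguard to be active.

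Let $\tau(\gamma,\kappa)$ be the asymptotic worst-case iteration count defined in (5), for exact line search on quadratics of condition number at most $\kappa>1$. Put $\gamma_*=\sqrt\kappa/(\kappa+1)$. We obtain three results.

1) The count jumps at $\gamma_*$:
$$\tau(\gamma,\kappa)=\frac{(\sqrt\kappa+1)^2}{4\sqrt\kappa}\quad(\gamma\le\gamma_*),\qquad \lim_{\gamma\downarrow\gamma_*}\tau(\gamma,\kappa)=\frac{\kappa^2+6\kappa+1}{8\kappa}.$$

2) There are absolute constants $c,C>0$ such that, for $\gamma_*<\gamma\le1/2$,
$$c\,(\gamma^{-2}+\gamma^2\kappa)\le\tau(\gamma,\kappa)\le C\,(\kappa^{1/3}\gamma^{-4/3}+\gamma^{2/3}\kappa).$$
These bounds determine exactly when $\tau=o(\kappa)$. They agree in order at both ends of the range, but not in between.

3) If the method is restarted whenever the safeguard is active, the count is $\Theta(\sqrt\kappa+\gamma\kappa)$ for $0<\gamma\le1/4$.

Section 2 states the algorithms and defines the rate. Section 3 proves the upper bounds. Section 4 constructs slow examples and completes the proofs of the three results. Section 5 concludes.

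## 2. The Method and Corresponding Algorithms

Consider
$$\min\ f(x)=\tfrac12(x-x^*)^TA(x-x^*),\qquad x\in R^n,$$
where $A$ is symmetric positive definite. We write
$$T=\frac1{4\gamma^2},\qquad K=\frac{(\kappa+1)^2}{4\kappa},\qquad \chi(d)=\frac{\|d\|^2\|Ad\|^2}{(d^TAd)^2},\qquad G_k=\|g_k\|^2 .$$
Thus $\gamma\le\gamma_*$ is equivalent to $T\ge K$.

**Algorithm 1:**

**Step 0** Choose $x_0\in R^n$ and $\gamma>0$. Set $k:=0$.

**Step 1** If $g_k=0$, stop. Otherwise take $d_0=-g_0$ if $k=0$, and take $d_k$ from (1) if $k\ge1$.

**Step 2** Set $x_{k+1}=x_k+\alpha_kd_k$, where $\alpha_k$ minimizes $f(x_k+\alpha d_k)$.

**Step 3** Increase $k$ by one and return to Step 1.

**Algorithm 2:** Proceed as in Algorithm 1, but take $d_k=-g_k$ whenever the safeguard strictly exceeds the other two entries of the maximum in (1).

Both algorithms satisfy $g_k^Td_k=-G_k$ and $g_{k+1}^Td_k=0$. Hence $d_k^Ty_k=G_k$ and $\alpha_k=G_k/d_k^TAd_k$. Since $y_k=\alpha_kAd_k$, the direction can be written as

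$$d_k=-g_k+\beta_kd_{k-1},\qquad \beta_k=\theta_kb_k,\qquad b_k=\frac{g_k^Ty_{k-1}}{G_{k-1}}=\frac{g_k^TAd_{k-1}}{d_{k-1}^TAd_{k-1}}. \tag{2}$$

Here $b_k$ is the PRP parameter. In Algorithm 1,

$$\theta_k=\min\Big\{1,\sqrt{T/\chi(d_{k-1})}\Big\}. \tag{3}$$

In Algorithm 2, $\theta_k=1$ if $\chi(d_{k-1})\le T$, and $\theta_k=0$ otherwise. We shall also use

$$e_k=x_k-x^*,\quad E_k=e_k^TAe_k,\quad \Delta_k=E_k-E_{k+1},\quad t_k=\frac{\|d_k\|^2}{G_k},\quad h_k=\frac{\|d_k\|^2}{G_k^2}, \tag{4}$$

with $E_k=0$ after termination.

Let $W_k$ be the supremum of $E_k/E_0$ for Algorithm 1 over all $n$, all $A$ of condition number at most $\kappa$, and all $x_0\ne x^*$. Define

$$\varrho(\gamma,\kappa)=\limsup_{k\to\infty}W_k^{1/k},\qquad \tau(\gamma,\kappa)=\frac1{1-\varrho(\gamma,\kappa)}. \tag{5}$$

As in the classical worst-case theory of CG, the worst problem may depend on $k$. We have $\tau-1\le1/\log(1/\varrho)\le\tau$. So $\tau$ is, to within one, the asymptotic number of iterations per reduction of the worst-case error by the factor $\mathrm e$. The same quantity for Algorithm 2 is denoted by $\tau_R$.

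**Remark 1:** For any line search, the direction of Algorithm 2 satisfies $g_k^Td_k=-G_k$ and $\|d_k\|\le(1+1/\gamma)\|g_k\|$, because both (1) and $-g_k$ do. These are the two properties of the direction used in the convergence analysis of [1]. Our rates concern Algorithms 1 and 2, and no rate is claimed for the projection algorithm of [1].

## 3. Convergence Analysis

Multiplying $A$ by a positive constant does not change the iterates, and multiplying $e_0$ by a constant multiplies every $e_k$ by it. We may therefore normalize as follows in this section.

**Assumption 1:** The spectrum of $A$ lies in $[1,\kappa]$, where $\kappa>1$.

We use two classical facts [18] [19]. The first is the Kantorovich inequality, in the equivalent forms

$$(v^TAv)(v^TA^{-1}v)\le K\|v\|^4,\qquad \chi(d)\le K. \tag{6}$$

The second is that the supremum of $E_k/E_0$ for CG equals $C_k\big(\frac{\kappa+1}{\kappa-1}\big)^{-2}$, where $C_k$ is the Chebyshev polynomial of degree $k$. The rate of CG is therefore $\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^2$.

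The next lemma records what survives when conjugacy is lost.

**Lemma 1:** Let Assumption 1 hold and let $g_k\ne0$. Both algorithms have the following properties.

(a) $\Delta_k=\alpha_kG_k=G_k^2/d_k^TAd_k$, $\ \chi(d_k)=h_k\|y_k\|^2$, and $t_k\le T+1$.

(b) $g_{k+1}^Tg_k\le0$, with equality in Algorithm 2.

(c) $G_k\le\|y_k\|^2\le\kappa\Delta_k$ and $\alpha_k^2\|d_k\|^2\le\Delta_k$.

(d) For $k\ge1$ we have $b_k\ge G_k/G_{k-1}$. The number $r_k=\beta_kG_{k-1}/G_k$ satisfies $r_k\ge\theta_k$, with equality in Algorithm 2, and

$$h_k-\frac1{G_k}=h_k\Big(1-\frac1{t_k}\Big)=r_k^2h_{k-1}. \tag{7}$$

**Proof:** The identities in (a) follow from exact line search. For $k\ge1$,
$$\|d_k\|^2=G_k+\beta_k^2\|d_{k-1}\|^2. \tag{8}$$
The safeguard gives $|\beta_k|\|d_{k-1}\|\le\|g_k\|/(2\gamma)$, so $t_k\le T+1$. Also $t_0=1$.

For (b), note that $g_1^Tg_0=0$. For $k\ge1$, Equation (2) gives
$$d_k^TAd_{k-1}=-(1-\theta_k)b_k\,d_{k-1}^TAd_{k-1}. \tag{9}$$
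Using $g_k=-d_k+\beta_kd_{k-1}$, we obtain
$$g_{k+1}^Tg_k=\beta_kg_{k+1}^Td_{k-1}=\alpha_k\beta_kd_k^TAd_{k-1}=-\alpha_k\theta_k(1-\theta_k)b_k^2\,d_{k-1}^TAd_{k-1}.$$
This is nonpositive, and it vanishes when $\theta_k\in\{0,1\}$.

The first inequality in (c) follows from (b). The others follow from $\Delta_k=\alpha_k^2d_k^TAd_k$ and Assumption 1. Finally, (d) follows from (b) at index $k-1$ and from (8). ∎

**Theorem 1:** Algorithm 1 coincides with the PRP method on every quadratic satisfying Assumption 1 if and only if $\gamma\le\gamma_*$. In that case $\tau=(\sqrt\kappa+1)^2/(4\sqrt\kappa)$. If $\gamma>\gamma_*$, then

$$\tau(\gamma,\kappa)\le1+\frac{K-1}{1+\omega},\qquad \omega=\frac{\gamma_*}{\gamma}\Big(2-\frac{\gamma_*}{\gamma}\Big). \tag{10}$$

**Proof:** If $T\ge K$, then (3) and (6) give $\theta_k=1$ for all $k$, so the method is CG. If $T<K$, take $A=\mathrm{diag}(1,\kappa)$ and $d_0=(\sqrt\kappa,1)^T$. Then $\chi(d_0)=K$ and $g_1\neq0$, so $\theta_1<1$ and $b_1>0$. Thus $d_1$ is not the PRP direction.

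Now let $\gamma>\gamma_*$. Since $\theta_k\ge\sqrt{T/K}=\gamma_*/\gamma$, we have $\theta_k(2-\theta_k)\ge\omega$. By (2), (9) and Lemma 1,
$$g_k^TAg_k=d_k^TAd_k+\theta_k(2-\theta_k)b_k^2\,d_{k-1}^TAd_{k-1}\ge G_k^2\Big(\frac1{\Delta_k}+\frac{\omega}{\Delta_{k-1}}\Big).$$
Multiply by $E_k=g_k^TA^{-1}g_k$ and apply (6). With $z_k=E_{k+1}/\Delta_k$, the result is
$$z_k+\omega z_{k-1}\le K-1\qquad(k\ge1).$$
In the same way $z_0\le K-1$. If $E_m>0$, summation shows that the mean $\bar z$ of $z_0,\dots,z_{m-1}$ is at most $\frac{m+1}{m}\cdot\frac{K-1}{1+\omega}$. The function $\log\frac z{1+z}$ is increasing and concave, so
$$\frac{E_m}{E_0}=\prod_{k<m}\frac{z_k}{1+z_k}\le\Big(\frac{\bar z}{1+\bar z}\Big)^m .$$
Letting $m\to\infty$ proves (10). ∎

The bound (10) has order $\kappa$. The next theorem improves on it when $1\ll T\ll\kappa$. The idea is that the safeguard can make $h_k$ small only after a step that reduces $f$ substantially.

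**Theorem 2:** There is an absolute constant $C$ with the following property. Let Assumption 1 hold and let $\gamma\le1/2$. Then Algorithm 1 satisfies $E_{j+N}\le E_j/2$ for every $j\ge0$ and every integer

$$N\ge C\big(\kappa^{1/3}T^{2/3}+\kappa T^{-1/3}\big). \tag{11}$$

**Proof:** Here $T\ge1$. Scale so that $E_j=1$, and suppose that $E_{j+N}>1/2$. We bound $N$. All sums run over $j<k\le j+N$, so $\sum\Delta_k\le1$ and $\sum\Delta_{k-1}\le1$. Put
$$S=\sum\frac1{\|d_k\|},\qquad \nu_k=-\frac{d_k^Te_{k+1}}{\|d_k\|},\qquad \sigma_k=\alpha_k\|d_k\|=\frac{t_k\Delta_k}{\|d_k\|}.$$
For $k\ge j$ we have $|\nu_k|\le\|e_{k+1}\|\le1$. Since $\beta_k\ge0$, Equation (8) gives $\beta_k\|d_{k-1}\|/\|d_k\|=\sqrt{1-1/t_k}$. Using (2) and $g_k^Te_k=E_k$, we get
$$\nu_k=\sqrt{1-1/t_k}\;\nu_{k-1}+\frac{E_k}{\|d_k\|}-\sigma_k\ \ge\ \nu_{k-1}-\frac1{t_k}+\frac1{2\|d_k\|}-\sigma_k .$$
Summation yields

$$\frac S2\le2+\sum\sigma_k+\sum\frac1{t_k}. \tag{12}$$

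We first bound $\sum\sigma_k$. If $t_k\Delta_k\le1/8$, then $\sigma_k\le1/(8\|d_k\|)$. Otherwise $\Delta_k>1/(16T)$, and Lemma 1(c) gives $\sigma_k\le\sqrt{\Delta_k}\le4\sqrt T\Delta_k$. Hence

$$\sum\sigma_k\le\frac S8+4\sqrt T. \tag{13}$$

Next we bound $\sum1/t_k$. Since $t_k=\sqrt{h_k}\,\|d_k\|$, the indices with $h_k\ge64$ contribute at most $S/8$. For the remaining indices we use
$$\psi_k=\log\min\{h_k,64\},\qquad \ell_k=\log\min\{\theta_k^2h_{k-1},64\}.$$
By (3) and Lemma 1,
$$\theta_k^2h_{k-1}=\min\Big\{h_{k-1},\frac T{\|y_{k-1}\|^2}\Big\}\ge\min\Big\{h_{k-1},\frac T{\kappa\Delta_{k-1}}\Big\}.$$
It follows that
$$\ell_k\ge\psi_{k-1}+\log\min\Big\{1,\frac T{64\kappa\Delta_{k-1}}\Big\}\ge\psi_{k-1}-\frac{64\kappa\Delta_{k-1}}T .$$
On the other hand, (7) and $r_k\ge\theta_k$ give $\log h_k\ge\log(\theta_k^2h_{k-1})+1/t_k$. Thus $\psi_k\ge\ell_k$ always, and $\psi_k\ge\ell_k+1/t_k$ when $h_k<64$. We also have $\psi_{j+N}\le\log64$ and $h_j\ge1/G_j\ge1/\kappa$. Telescoping gives

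$$\sum\frac1{t_k}\le\frac S8+\frac{64\kappa}T+\log(64\kappa). \tag{14}$$

Combining (12)-(14),
$$\frac S4\le2+4\sqrt T+\frac{64\kappa}T+\log(64\kappa).$$
Because $\sqrt T+\kappa/T\ge\kappa^{1/3}$, this implies $S\le C_1(\sqrt T+\kappa/T)$ for an absolute constant $C_1$. Lemma 1 gives $\sum\|d_k\|^2\le2T\sum G_k\le2T\kappa$. By Hölder's inequality,
$$N^3\le S^2\sum\|d_k\|^2\le4C_1^2\big(\kappa T^2+\kappa^3/T\big).$$
This contradicts (11) when $C$ is large enough. ∎

**Theorem 3:** Let Assumption 1 hold and let $\gamma>0$. Then Algorithm 2 satisfies $E_{j+N}\le E_j/2$ for every $j\ge0$ and every integer $N>\sqrt{2\kappa+4\kappa^2/T}$.

**Proof:** Put $w_k=-d_k/G_k$. Then $\|w_k\|^2=h_k$, $\ e_{k+1}=e_k-\Delta_kw_k$ and $w_k=g_k/G_k+r_kw_{k-1}$, where $r_k\in\{0,1\}$.

We claim that $w_k^Te_k=E_kh_k$, an identity that for CG goes back to [7]. It holds for $k=0$. If it holds at $k-1$, then $w_{k-1}^Te_k=E_kh_{k-1}$, and (7) proves it at $k$. The Cauchy-Schwarz inequality and $\|e_k\|^2\le E_k$ now give $h_kE_k\le1$.

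Suppose that $E_j=1$ and $E_{j+N}>1/2$. Then $h_k\le2$ for $j\le k\le j+N$. A restart at an index $k$ with $j<k\le j+N$ requires
$$T<h_{k-1}\|y_{k-1}\|^2\le2\kappa\Delta_{k-1},$$
so there are at most $2\kappa/T$ such restarts. Summing (7) over $j<k\le j+N$ gives $\sum1/G_k\le2+4\kappa/T$. Since $\sum G_k\le\kappa$, the Cauchy-Schwarz inequality gives $N^2\le2\kappa+4\kappa^2/T$. ∎

If the error halves every $N$ steps on every problem, the count in (5) is at most $1+N/\log2$. Theorems 2 and 3 therefore bound $\tau$ and $\tau_R$.

## 4. Worst-Case Examples

The lower bounds come from three explicit problems. We no longer normalize the smallest eigenvalue, since parts (a), (b) and (d) of Lemma 1 do not depend on it. Coordinate vectors are denoted by $u_i$. Prescribing $g_0$ is the same as prescribing $x_0$.

### 4.1. Examples for the Safeguarded Method

In the first problem, CG would nearly terminate after two steps. The safeguard changes $\beta_1$ very slightly, and the remaining gradient is left in a slowly decaying rotation. The use of a repeated eigenvalue to sustain a rotation goes back to [8].

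**Problem 1.** Let $1<T<K$ and let $\delta>0$ be small. Put $\theta=1-\delta$, $\ q=\sqrt{T/\theta^2-1}$ and $v=(\theta q,-1)^T$. On $R^4=R^2\times R^2$, take
$$B=\begin{pmatrix}1&q\\ q&1+2q^2\end{pmatrix},\qquad H=-\delta q\,vu_2^T,\qquad A=\begin{pmatrix}B&H^T\\ H&B\end{pmatrix},\qquad g_0=(-u_1,0).$$

**Lemma 2:** If $\gamma>\gamma_*$, then $\tau(\gamma,\kappa)\ge(T+1)/2$.

**Proof:** The claim is trivial for $T\le1$. For $T>1$ we use Problem 1. Constants in $O(\cdot)$ depend only on $T$.

Let $q_0=\sqrt{T-1}$, and let $A_0=\mathrm{diag}(B_0,B_0)$ be the matrix at $\delta=0$. The matrix $B_0$ has trace $2T$ and determinant $T$. It is therefore positive definite, and its Kantorovich constant $(\lambda_{\min}+\lambda_{\max})^2/(4\lambda_{\min}\lambda_{\max})$ equals $T$. Since $A=A_0+O(\delta)$, the constant of $A$ is $T+O(\delta)$. This is less than $K$ for small $\delta$, so $A$ has condition number less than $\kappa$.

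Define $J(x,x')=(-x',x)$. This map is orthogonal and skew-symmetric, and it commutes with $A_0$. Uniformly in $d\ne0$ and in $k$, we therefore have

$$\chi(d)\le T+O(\delta),\qquad \theta_k=1-O(\delta),\qquad \frac{d^TAJd}{d^TAd}=O(\delta). \tag{15}$$

We follow the quantity $M_k=g_k^TJd_k/G_k$.

*An upper bound for $M_k$.* Let $k\ge1$ and $g_k\ne0$. Put
$$\hat g=\frac{g_k}{\|g_k\|},\quad \hat d=\frac{d_{k-1}}{\|d_{k-1}\|},\quad p=\frac{A\hat d}{\hat d^TA\hat d}-\hat d,\quad P_k=\hat g^Tp,\quad Q_k=\hat g^TJ\hat d .$$
Since $\hat g\perp\hat d$, Equation (2) reads $d_k=\|g_k\|(-\hat g+\theta_kP_k\hat d)$. Hence

$$t_k=1+\theta_k^2P_k^2,\qquad M_k=\theta_kP_kQ_k. \tag{16}$$

By (15), $\|p\|^2=\chi(\hat d)-1\le q_0^2+O(\delta)$ and $p^TJ\hat d=O(\delta)$. The Gram matrix of $p/q_0$ and $J\hat d$ thus has norm at most $1+O(\delta)$. It follows that $P_k^2/q_0^2+Q_k^2\le1+O(\delta)$, and so

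$$0\le\Big(\frac{P_k}{q_0}-Q_k\Big)^2\le1-\frac{2M_k}{q_0}+O(\delta). \tag{17}$$

In particular, $M_k\le q_0/2+O(\delta)$.

*The first two steps nearly attain this bound.* Since $Hu_1=0$, we find $\alpha_0=1$, $\ g_1=(qu_2,0)$ and $\chi(d_0)=1+q^2$. Thus $\theta_1=\theta$, $\ b_1=q^2$ and $d_1=(qv,0)$. Direct calculation gives
$$Bv=-(\delta q,\ 1+q^2+\delta q^2)^T,\qquad v^TBv=1+q^2+\delta^2q^2,\qquad Hv=\delta qv .$$
With $v^\perp=(1,\theta q)^T$, it follows that

$$g_2=\frac{\delta q^2}{v^TBv}\,(-v^\perp,\ v). \tag{18}$$

Consequently $Q_2=1/\sqrt2$ and
$$P_2=\frac{-(v^\perp)^TBv+v^THv}{\sqrt2\;v^TBv}=\frac{q_0}{\sqrt2}+O(\delta).$$
Therefore $M_2=q_0/2+O(\delta)$.

*The quantity $M_k$ can decrease only slowly.* By (15),
$$g_{k+1}^TJd_k=G_k\Big(M_k+\frac{d_k^TAJd_k}{d_k^TAd_k}\Big)=G_k\big(M_k+O(\delta)\big).$$
As long as $M_k\ge q_0/4$, this is positive for small $\delta$, so $g_{k+1}\ne0$. Using $r_{k+1}\ge\theta_{k+1}=1-O(\delta)$, we then obtain

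$$M_{k+1}=r_{k+1}\big(M_k+O(\delta)\big)\ge M_k-O(\delta). \tag{19}$$

*The rate.* Let $m$ be large and take $\delta=m^{-2}$. By induction from (19), together with (17), the method does not terminate by step $m$, and $M_k=q_0/2+O(1/m)$ for $2\le k\le m$. The equality in (19) then gives $r_k=1+O(1/m)$ for $3\le k\le m$.

By (17), $P_k=q_0Q_k+O(m^{-1/2})$. Hence (16) gives
$$t_k=1+q_0M_k+O(m^{-1/2})=\frac{T+1}2+O(m^{-1/2}),\qquad 2\le k\le m .$$
Equation (7) now yields
$$\frac{G_k}{G_{k-1}}=\frac{t_k-1}{r_k^2t_{k-1}}=\frac{T-1}{T+1}+O(m^{-1/2}),\qquad 3\le k\le m .$$
By (18), $G_2/G_0$ is at least a positive constant times $m^{-4}$. Since $E_m/E_0\ge G_m/(\kappa G_0)$, we conclude that
$$\liminf_{m\to\infty}W_m^{1/m}\ge\frac{T-1}{T+1}.$$
This proves the claim. ∎

**Theorem 4:** For every $\kappa>1$,
$$\lim_{\gamma\downarrow\gamma_*}\tau(\gamma,\kappa)=\frac{\kappa^2+6\kappa+1}{8\kappa},\qquad \lim_{\gamma\downarrow\gamma_*}\varrho(\gamma,\kappa)=\frac{(\kappa-1)^2}{\kappa^2+6\kappa+1}.$$

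**Proof:** As $\gamma\downarrow\gamma_*$, we have $T\to K$ and $\omega\to1$. The lower bound of Lemma 2 and the upper bound (10) both tend to $(K+1)/2$. ∎

The second problem adapts the classical zigzag of steepest descent [20].

**Problem 2.** Let $T<K$, $\ A=\mathrm{diag}(1,\kappa)$ and $g_0=-(1,\zeta)^T$, where $\zeta\in(\kappa^{-1/2},1)$ solves

$$T=\frac{(1-\zeta^2)^2(1+\zeta^2)(1+\kappa^2\zeta^2)}{4(\kappa-1)^2\zeta^4}. \tag{20}$$

A solution exists because the right side equals $K$ at $\zeta=\kappa^{-1/2}$ and $0$ at $\zeta=1$.

**Lemma 3:** If $\gamma>\gamma_*$, then $\tau(\gamma,\kappa)\ge\kappa/(16T+8)$.

**Proof:** In Problem 2, put $d=(1,\zeta)^T$ and
$$\vartheta=\frac{(1-\zeta^2)(1+\kappa\zeta^2)}{2(\kappa-1)\zeta^2}=1-\frac{(\kappa\zeta^2-1)(1+\zeta^2)}{2(\kappa-1)\zeta^2}\in(0,1).$$
Equation (20) says that $T=\vartheta^2\chi(d)$. After a step parallel to $d$, the factor (3) is therefore $\vartheta$, and the gradient is a multiple of $(-\zeta,1)^T$. By (2), the next direction is parallel to
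$$(\zeta,-1)^T+\vartheta\,\frac{(\kappa-1)\zeta}{1+\kappa\zeta^2}\,(1,\zeta)^T=\frac{1+\zeta^2}{2\zeta}\,(1,-\zeta)^T .$$
By symmetry, the directions alternate between these two lines. Also $g_1\ne0$, since $d$ is not an eigenvector.

For $k\ge1$, the error $e_k$ is $A$-orthogonal to $d_{k-1}$, and $e_{k+1}$ is its $A$-orthogonal projection onto the line $A$-orthogonal to $d_k$. Hence $E_{k+1}/E_k$ is the squared cosine of the $A$-angle between the two directions:
$$\frac{E_{k+1}}{E_k}=\Big(\frac{\kappa\zeta^2-1}{\kappa\zeta^2+1}\Big)^2.$$
This gives $\tau\ge\kappa\zeta^2/4$. Finally, (20) implies $4T\ge(1-\zeta^2)^2/\zeta^2\ge\zeta^{-2}-2$, which proves the claim. ∎

**Theorem 5:** There are absolute constants $c,C>0$ such that, for $\kappa>1$ and $\gamma_*<\gamma\le1/2$,

$$c\,(\gamma^{-2}+\gamma^2\kappa)\le\tau(\gamma,\kappa)\le C\,(\kappa^{1/3}\gamma^{-4/3}+\gamma^{2/3}\kappa). \tag{21}$$

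In particular, $\tau(\kappa^{-1/3}/2,\kappa)=O(\kappa^{7/9})$. If $\kappa\to\infty$ with $\gamma=\gamma(\kappa)>\gamma_*$, then $\tau=o(\kappa)$ if and only if $\gamma\to0$ and $\gamma\sqrt\kappa\to\infty$.

**Proof:** Theorem 2 and Lemmas 2 and 3 give (21). If $\tau=o(\kappa)$, then Lemma 2 forces $T/\kappa\to0$ and Lemma 3 forces $T\to\infty$. The converse follows from the upper bound in (21). ∎

Thus, for large $\kappa$, increasing $\gamma$ takes $\tau$ from order $\sqrt\kappa$ up to order $\kappa$, down to $O(\kappa^{7/9})$, and back to order $\kappa$.

### 4.2. An Example for the Restarted Method

The last problem is a two-cycle of restarted CG, of the type studied by Forsythe [16]. It is designed so that the safeguard itself selects the restart length.

**Problem 3.** Let $4\le T\le\kappa/100$. Put $N=\lfloor\sqrt T\rfloor$, $\ \eta=(N-1)/(2T)$ and $\mu=4/(\kappa-1)$. Let $\pi_0=\pi_N=c_0=c_{N-1}=\eta$, and let all other $\pi_j$ and $c_j$ equal $1$. Define $A$ on $R^{N+1}$ by
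$$v^TAv=\mu\sum_{j=0}^Nv_j^2+\sum_{j=0}^{N-1}c_j\Big(\frac{v_{j+1}}{\sqrt{\pi_{j+1}}}-\frac{v_j}{\sqrt{\pi_j}}\Big)^2,$$
and take $g_0=u_0/\sqrt\eta$.

**Theorem 6:** Uniformly for $\kappa>1$ and $0<\gamma\le1/4$,
$$\tau_R(\gamma,\kappa)=\Theta(\sqrt\kappa+\gamma\kappa).$$

**Proof:** Theorem 3 gives the upper bound. The iterates lie in the affine Krylov spaces over which CG minimizes $f$, so $\tau_R\ge\sqrt\kappa/4$. This suffices when $T>\kappa/100$.

Otherwise we use Problem 3. Since $c_j\le\min\{\pi_j,\pi_{j+1}\}$, the spectrum of $A$ lies in $[\mu,\mu+4]$, and its condition number is at most $\kappa$. The matrix is tridiagonal, irreducible, and invariant under reversal of the coordinates. Define
$$\phi_0=1,\qquad c_j(\phi_{j+1}-\phi_j)=\mu\sum_{i\le j}\pi_i\phi_i\quad(0\le j<N),\qquad \xi_j=\sqrt{\pi_j}\,\phi_j .$$
Then $(A\xi)_j=0$ for $j<N$. The sequence $\phi_j$ increases, and

$$\log\phi_N\le\mu\sum_{j<N}\frac1{c_j}\sum_{i\le j}\pi_i\le\mu\Big(N^2+\frac N\eta\Big)\le5\mu T. \tag{22}$$

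In particular, $\phi_N^2<2$.

Run CG from $g_0=u_0/\xi_0$. For $j\le N$, its gradient $g_j$ is a multiple of $u_j$. Moreover, $g_j-g_0$ lies in $A\,\mathrm{span}\{u_0,\dots,u_{j-1}\}$, which is orthogonal to $\xi$. Hence
$$g_j=\frac{u_j}{\xi_j},\qquad h_j=\sum_{i\le j}\xi_i^2,\qquad \chi(d_{j-1})=h_{j-1}\big(\xi_{j-1}^{-2}+\xi_j^{-2}\big).$$
Since $\xi_0\le\dots\le\xi_{N-1}$, we have $\chi(d_{j-1})\le2j\le T$ for $1\le j<N$. At the next index,
$$\chi(d_{N-1})>\frac{N-1}{\eta\phi_N^2}=\frac{2T}{\phi_N^2}>T .$$

Algorithm 2 therefore follows CG for $N$ steps and then restarts. At that point the gradient is the mirror image of $g_0$ divided by $\phi_N$. The process repeats, so $E_{lN}/E_0=\phi_N^{-2l}$ for all $l$. By (22),
$$\tau_R\ge\frac N{10\mu T}\ge\frac{\kappa-1}{80\sqrt T}=\frac{\gamma(\kappa-1)}{40}.$$
Together with $\tau_R\ge\sqrt\kappa/4$, this proves the lower bound. ∎

## 5. Conclusion

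Under exact line search on quadratics of condition number at most $\kappa$, the direction of Hu and Wang always reduces to PRP precisely when $\gamma\le\sqrt\kappa/(\kappa+1)$. Just above this value, its asymptotic worst-case count jumps to about $\kappa/8$, and four variables suffice to exhibit the jump. A larger $\gamma$ recovers part of the acceleration, although for every fixed $\gamma$ the count has order $\kappa$ as $\kappa\to\infty$. Using the same safeguard as a restart test gives the exact order $\sqrt\kappa+\gamma\kappa$ for $\gamma\le1/4$. This is of smaller order than the count of the original rule whenever $\gamma>\gamma_*$ and $\gamma=o(\kappa^{-1/3})$.

We have not determined the exact order of $\tau$ in the interior of the range covered by (21). In particular, it remains open whether any $\gamma>\gamma_*$ gives $\tau=O(\sqrt\kappa)$. By (21), such a $\gamma$ would have to be of order $\kappa^{-1/4}$.
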